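# Approximation limits of semidefinite relaxations combined with Lagrangian relaxation over matroids and matchings

Claude

*Autonomous unpublished manuscript*

**Abstract:** Lower bounds on the size of semidefinite programs do not apply to Lagrangian relaxations with matroid or matching subproblems, since these subproblems need not have small semidefinite descriptions. We study relaxations that combine a linear matrix inequality with any number of submodular base polytopes and matching polyhedra. Extra variables and real coefficients are unrestricted, but the feasible set may not depend on the cost vector. Without any complexity assumption, we prove that such a relaxation needs size $\exp(n^{\Omega(1)})$ to guarantee a fixed ratio below 2 for max-3-lin, below 8/7 for max-3-sat, below 17/16 for max-cut, or any fixed ratio for max-stable. The first two thresholds are optimal. The proof compares the bounds obtained for random costs and for suitable pseudo-random costs.

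**Key-words:** Lagrangian relaxation, SDP relaxation, duality gap, extended formulation, matroid, matching, Gaussian comparison

## 1 Introduction

We pursue two goals:

(i) to place SDP relaxation and Lagrangian relaxation over matroids, polymatroids and matchings in a single model, and to prove a comparison theorem for this model;

(ii) to deduce that a relaxation of this kind needs size $\exp(n^{\Omega(1)})$ to pass the approximation thresholds of Håstad [10].

The question comes from the last paragraph of Lemaréchal and Oustry [17]. They obtain SDP relaxations by dualizing the integrality constraints, and then point out a limitation. When some constraints are "simple", classical Lagrangian relaxation keeps them in a subproblem, solves it exactly, and may give a better bound. Nothing prevents one from using both techniques together, after any reformulation. We ask how small the duality gap can then be made.

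For linear and semidefinite programs alone, this is the subject of the theory of extended formulations [27], [7], [16]. The best approximation lower bounds are those of Kothari and Lin [15] and of Pelleriti and Pokutta [18]: an SDP that beats the ratio 2 for max-3-lin, or 8/7 for max-3-sat, has exponential size. These results leave our question open. The matching polytope has no small linear formulation [21], nor a small semidefinite one (see [18, §1.5]). Some matroids cannot even be approximated within a fixed ratio below 2 by a small SDP [18, Main Theorem 6]. Thus one call to the greedy algorithm can do what no small SDP does. Avis and Tiwary [1] allow separable families of inequalities for free, but their bounds concern exact linear descriptions, with families prescribed in the original space.

Here the subproblems may be attached to arbitrary extra variables, and their submodular functions need not be efficiently computable. As usual in this theory, one relaxation must serve for all cost vectors. Theorem 5.4 gives the thresholds 2, 8/7 and 17/16, and excludes every fixed ratio for max-stable. Theorem 5.3 gives 0–1 programs for which all small relaxations of this kind are, on average over random costs, asymptotically no better than dropping every constraint.

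Section 2 applies Lagrangian duality to reduce everything to one matrix multiplier and one vector of multipliers for a base polytope. Section 3 concerns polynomials in Gaussian variables; experts can skim §3.1 and §3.2, the latter being adapted from [15], [18]. The main new argument occupies §3.3 and §4. Submodularity gives a Gaussian comparison inequality, but it applies only when the multipliers depend *affinely* on the random data. We show that arbitrary multipliers can be made affine in each of many independent blocks, and converted back, at almost no cost. This proves the comparison theorem, Theorem 4.5, which is applied in §5.

## 2 Lagrangian duality with simple subproblems

### 2.1 Basic principles

Let $\mathcal X\subset[-1,1]^n$ be finite, and let $Q\supset\mathcal X$. We write

$$\operatorname{opt}(b):=\max_{x\in\mathcal X}b^\top x,\qquad \operatorname{val}_Q(b):=\sup_{x\in Q}b^\top x .$$

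For $y\in\mathbb R^E$ and $I\subset E$, put $y(I)=\sum_{e\in I}y_e$. Two kinds of polyhedra will be called *simple*; see [22] for both.

– The *base polytope* of a submodular function $g:2^E\to\mathbb R$ with $g(\emptyset)=0$ is
$$B(g):=\{y:\ y(I)\le g(I)\text{ for all }I\subset E,\ \ y(E)=g(E)\}.$$

– Given a graph with edge set $E$ and an even set $T$ of nodes, the *$T$-join polyhedron* consists of the $y\in\mathbb R^E_+$ such that $y(\operatorname{cut}(I))\ge1$ for each node set $I$ with $|I\cap T|$ odd.

**Definition 2.1** *A mixed relaxation of $\mathcal X$ is a set containing $\mathcal X$, of the form*

$$Q=\{x(\omega):\ \omega\in\Omega,\ \ \mathcal A(\omega)\succcurlyeq0,\ \ y_j(\omega)\in P_j\text{ for all }j\}. \tag{1}$$

*Here $\Omega$ is a finite-dimensional affine space, the maps $x,\mathcal A,y_j$ are affine, and each $P_j\subset\mathbb R^{E_j}$ is simple. Its size is the sum of $n$, the order of $\mathcal A$, and all the $|E_j|$.*

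The matrix inequality accommodates linear inequalities and the SDP relaxations of [17]. Intersections and projections of simple polyhedra give spanning trees, matroids and their intersections, polymatroids, and matchings. If we keep these sets in subproblems and dualize the remaining constraints, weak duality shows that the resulting upper bound is at least $\operatorname{val}_Q(b)$; compare [8]. It therefore suffices to bound $\operatorname{val}_Q$ from below.

Below, $N\ge2$ denotes an upper bound on the size.

### 2.2 First example: matchings

Matching subproblems can be removed at a small loss, around any prescribed point. We extend the flow description of radial cones due to Ventura and Eisenbrand [25]; see also [26].

**Proposition 2.2** *Let $J$ be a $T$-join polyhedron with at most $N$ edges, let $z\in J$ and $0<\varepsilon<1$. There is a polyhedron $J'\supset J$, with a linear extended formulation of size $N^{O(1/\varepsilon)}$, such that $(1-\varepsilon)J'+\varepsilon z\subset J$.*

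Proof. By the Edmonds–Johnson theorem [22, Chap. 29], $z$ dominates a convex combination of at most $N+1$ $T$-joins $K_i$. Define $J'$ by $y\ge0$ and by those inequalities of $J$ for which $|K_i\cap\operatorname{cut}(I)|<1/\varepsilon$ for some $i$. Each omitted inequality has $\varepsilon z(\operatorname{cut}(I))\ge1$. This gives both inclusions.

Now fix $i$, an odd set $F\subset K_i$ with $|F|<1/\varepsilon$, and an orientation of $F$. Consider the node sets $I$ that contain all tails of $F$, contain no head of $F$, and split no edge of $K_i\setminus F$. They satisfy $|I\cap T|\equiv|K_i\cap\operatorname{cut}(I)|\equiv1\pmod 2$.

If this family is nonempty, it is the family of source–sink cuts in a contracted graph. Its inequalities then express the existence of a unit flow with capacities $y$, which takes $O(N)$ constraints. There are $N^{O(1/\varepsilon)}$ such families, and together they give exactly the cut inequalities of $J'$. □

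**Remark 2.3** *If every $P_j$ in (1) is a $T$-join polyhedron, we obtain for each $z\in Q$ a pure SDP relaxation $Q'$ of size $N^{O(1/\varepsilon)}$ with $Q\subset Q'\subset z+(Q-z)/(1-\varepsilon)$. The matroids of [18] show that no such statement holds for base polytopes.* □

### 2.3 Second example: base polytopes

When $g(\emptyset)=g(E)=0$, the greedy algorithm gives the optimal value of the subproblem:

$$h(c):=\max_{y\in B(g)}c^\top y=\int_{\mathbb R}g(\{e:c_e\ge t\})\,dt . \tag{2}$$

We cannot remove base polytopes, but we can make them well conditioned.

**Lemma 2.4** *Let $|E|\le N$, let $Y\subset B(g)$ be a polytope with centroid $z$, and let $0<\varepsilon<1$. There are a submodular function $g'$ on a set $E'$ and a linear map $L:\mathbb R^E\to\mathbb R^{E'}$ such that:*

*(i) $|E'|\le4N^4$, $g'(\emptyset)=g'(E')=0$, and $1\le g'(I)\le17N^6/\varepsilon$ for all other $I$;*

*(ii) $L(Y-z)\subset B(g')$;*

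*(iii) if $y\in\operatorname{aff}Y$ and $L(y-z)\in B(g')$, then $(1-\varepsilon)y+\varepsilon z\in B(g)$.*

Proof. Translate so that $z=0$. Then $g\ge0$ and $g(E)=0$, so both $g(I\cap I')$ and $g(I\cup I')$ are at most $g(I)+g(I')$. The centroid satisfies $-Y\subset NY$, hence

$$-Ng(I)\le y(I)\le g(I)\quad\text{for all }y\in Y. \tag{3}$$

[Scales] Call $\lambda\in2^{\mathbb Z}$ a scale if $\lambda/2<g(I)\le\lambda$ for some $I$. Let $I_{ee'}$ minimize $g$ among the sets containing $e$ but not $e'$. Every proper nonempty $I$ equals $\bigcup_{e\in I}\bigcap_{e'\notin I}I_{ee'}$. So $g(I)$ lies between the largest of these $g(I_{ee'})$ and $N^2$ times it. There are therefore at most $N^2(2\log_2N+2)\le4N^3$ scales.

[Aggregation] For a scale $\lambda$, let $E_\lambda$ be the partition of $E$ generated by the sets with $g(I)\le\lambda$. A class $K\in E_\lambda$ has the form $A\setminus A'$, where $A$ is an intersection and $A'$ a union of such sets, at most $N$ in all. Thus $g(A)$ and $g(A\cap A')$ are at most $N\lambda$. By (3), $|y(K)|\le2N^2\lambda$ on $Y$.

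For $I\subset E_\lambda$, identified with a union of classes, put

$$g_\lambda(I):=\min_{I'\subset E_\lambda}\ \big[g(I')+2N^2\lambda\,|I\triangle I'|\big],$$

where $|I\triangle I'|$ counts classes. The bracket is submodular in the pair $(I,I')$, so $g_\lambda$ is submodular. Moreover $0\le g_\lambda\le\min\{g,2N^3\lambda\}$, and $y(I)\le g_\lambda(I)$ on $Y$.

[Assembly] Let $E'$ be the disjoint union of the $E_\lambda$, and put $(Ly)_K=2y(K)/(\varepsilon\lambda)$ for $K\in E_\lambda$. The function

$$g'(I):=\mathbf 1_{\{I\ne\emptyset,E'\}}+\sum_\lambda\frac{2}{\varepsilon\lambda}\,g_\lambda(I\cap E_\lambda)$$

is submodular and satisfies (i) and (ii). Take $y$ as in (iii). If $g(I)=0$, then $y(I)=0$ by (3). If $\lambda/2<g(I)\le\lambda$, then $I$ is a union of classes of $E_\lambda$, and $y(I)\le g(I)+\varepsilon\lambda/2\le(1+\varepsilon)g(I)$. This proves (iii). □

### 2.4 Dualizing a mixed relaxation

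**Proposition 2.5** *Let $Q$ be a mixed relaxation of $\mathcal X$ of size at most $N$. Let $0<\varepsilon\le1/4$, and let $\mathcal B$ be a finite set of cost vectors with $\sum_i|b_i|\le1$. There exist $N'=N^{O(1/\varepsilon)}$ and:*

*– a submodular $g$ on a set $E$, with $|E|\le N'$, $0\le g\le N'$ and $g(\emptyset)=g(E)=0$;*

*– for each $x\in\mathcal X$, a point $y_x\in B(g)$ and a matrix $0\preccurlyeq X_x\preccurlyeq2N'\mathrm I$ of order $N'$;*

*– for each $b\in\mathcal B$, multipliers $\beta_b\in\mathbb R$, $c_b\in[-1,1]^E$ and $0\preccurlyeq A_b\preccurlyeq\mathrm I$,*

*such that, with $h$ as in (2),*

$$b^\top x=\beta_b+c_b^\top y_x-\langle A_b,X_x\rangle, \tag{4}$$

$$\beta_b+h(c_b)\le\operatorname{val}_Q(b)+2\varepsilon,\qquad h(c_b)\le2. \tag{5}$$

Proof. A product of base polytopes is a base polytope, so we may assume that (1) contains only one, with map $y(\omega)$. For each $x\in\mathcal X$, choose a feasible $\omega_x$ with $x(\omega_x)=x$. Let $Y$ be the convex hull of the $y(\omega_x)$. Choose a convex combination $\bar\omega$ of the $\omega_x$ such that $z=y(\bar\omega)$ is the centroid of $Y$.

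Add the constraints $x(\omega)\in[-1,1]^n$ and $y(\omega)\in\operatorname{aff}Y$. Relax each $T$-join polyhedron by Proposition 2.2, around $y_j(\bar\omega)$. With the flow variables included, all constraints other than the base polytope now define a spectrahedron $\Sigma$ of order $N^{O(1/\varepsilon)}$.

Replace the base polytope constraint by $y'(\omega):=L(y(\omega)-z)\in B(g')$, as in Lemma 2.4, and rename $g',E'$ as $g,E$. If $\omega$ is feasible for the new system, then $(1-\varepsilon)\omega+\varepsilon\bar\omega$ is feasible for the old one. The new optimal value $V_b\le1$ is thus at most $\operatorname{val}_Q(b)+2\varepsilon$.

On the hyperplane $d(E)=0$, consider the perturbation function

$$d\mapsto\sup\{b^\top x(\omega):\ \omega\in\Sigma,\ y'(\omega)\in B(g)+d\}.$$

It is concave, and it is finite near 0 by Lemma 2.4(i). A supergradient $c_b$ at 0 gives

$$V_b-h(c_b)+c_b^\top y'(\omega)-b^\top x(\omega)\ge0\quad\text{for all }\omega\in\Sigma. \tag{6}$$

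Taking $\omega=\bar\omega$ yields $h(c_b)\le2$. By (2), $\max_ec_{b,e}-\min_ec_{b,e}\le h(c_b)$, so adding a constant vector brings $c_b$ into $[-1,1]^E$.

Set $\beta_b=V_b-h(c_b)$ and $y_x=y'(\omega_x)$. The values of (6) at the points $\omega_x$ form a matrix with entries in $[0,2]$. It is a slack matrix of $\Sigma$, so it has a factorization $\langle A_b,X_x\rangle$ by positive semidefinite matrices whose order exceeds that of $\Sigma$ by at most one [9], [3]. By the rescaling theorem of [4], all factors can be taken of operator norm at most $\sqrt{2N'}$. Moving a scalar from one factor to the other finishes the proof. □

## 3 Polynomials in Gaussian variables

### 3.1 Recalls

A reference for this subsection is [11]. The letters $w,\xi,\xi'$ denote independent standard Gaussian vectors, unless stated otherwise. We write $|\cdot|$ for Euclidean norms, including those of matrices and tensors, and $\|\cdot\|_q$ for Gaussian $L^q$ norms.

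The noise operator $U_rf(v)=\mathbb Ef(rv+\sqrt{1-r^2}\,\xi)$ multiplies the Hermite component of degree $d$ by $r^d$. Hypercontractivity gives $\|U_rf\|_2\le\|f\|_{1+r^2}$. For a polynomial $f$ of degree at most $d$ with values in a Euclidean space, it also gives

$$\|f\|_q\le(q-1)^{d/2}\|f\|_2\quad(q\ge2),\qquad\|f\|_2\le3^d\|f\|_1. \tag{7}$$

A random vector is *$R$-wise Gaussian* if any $R$ or fewer of its coordinates are independent standard Gaussians. Polynomials of degree at most $R$ then have their Gaussian expectations.

For a polynomial $F$ on $\mathbb R^m$, a number $s>0$ and a vector $w$, define

$$D_{s,w}F:=\big(\exp(-s\Delta/2)F\big)(\,\cdot+\sqrt s\,w),\qquad [F]_s^2:=\sum_d\frac{s^d}{d!}\,|\nabla^dF(0)|^2 ,$$

where $\Delta$ is the Laplacian. These operators commute, and $D_{s,w}D_{s',w'}=D_{s+s',w''}$ with $\sqrt{s+s'}\,w''=\sqrt s\,w+\sqrt{s'}\,w'$.

The $d$-th term of $[F]_s^2$ is the squared norm of the $d$-th Hermite component of $\xi\mapsto D_{s,\xi}F(0)$. We have

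$$\mathbb E\,D_{s,\xi}F=F,\qquad\mathbb E\,[D_{s,\xi}F]_t^2=[F]_{s+t}^2 . \tag{8}$$

If $f=\exp(\Delta/2)c$ for a polynomial $c$, then $[f]_1=\|c\|_2$ and $D_{\rho^2,w}f(0)=U_\rho c(w)$.

### 3.2 Positive semidefinite functions

The next lemma will handle the matrix multiplier. The decomposition in its proof is due to Kothari and Lin [15]. The use of such approximations against bounded independence is due to Pelleriti and Pokutta [18]. Both papers work on the discrete cube, so we prove the Gaussian version that we need.

**Lemma 3.1** *Let $0<r<1$, and let $A$ be a measurable function with values in the symmetric matrices of order $N$, with $0\preccurlyeq A\preccurlyeq\mathrm I$. Let $\ell\ge\max\{2,\log_2N,1/(1-r)\}$ be an integer. There is a polynomial matrix $S$ of degree $O(\ell^{21})$, positive semidefinite at every point, such that each entry of $U_rA-S$ has $L^2$ norm at most $2^{-\ell}$.*

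Proof. Put $\lambda=r^{1/\ell}$, so that $1-\lambda\ge\ell^{-2}$.

[Scalar approximation] Let $|f|\le1$. For complex $|z|\le1/2$, (7) gives $\|U_zf\|_4\le\sum_d(\sqrt3/2)^d\le8$. For $z=\exp(-\zeta)$ with $|\arg\zeta|<\pi/4$, Stein's theorem on symmetric Markov semigroups gives $\|U_zf\|_4\le1$ [23, Chap. III].

The function $\varphi(t)=1-(1-t)^{1/10}$ maps the unit disc into the union of these two regions. Indeed, $u=(1-t)^{1/10}$ satisfies $|u|<1.08$ and $|\arg u|<\pi/20$. If $|u|\ge0.6$, then $|1-u|\le1/2$. Otherwise $\zeta=\int_0^1u\,(1-au)^{-1}da$ has $|\arg\zeta|\le\frac52|\arg u|$.

Since $\varphi(0)=0$, the $j$-th Taylor coefficient of $t\mapsto U_{\varphi(t)}f$ is a real polynomial of degree at most $j$. Its $L^4$ norm is at most 8, by Cauchy's formula. Truncate the series at the point $t=1-(1-\lambda)^{10}$. This approximates $U_\lambda f$ within $16^{-\ell}$ in $L^4$ by a polynomial of degree $O(\ell^{21})$.

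[Decomposition] Put $A_0=A$, $B_i=U_\lambda(A_i^{1/2})$ and $A_{i+1}=U_\lambda A_i-B_i^2$. The matrix $A_{i+1}$ is a conditional variance of $A_i^{1/2}$. By induction,

$$0\preccurlyeq A_{i+1}\preccurlyeq U_\lambda\big((A_i^{1/2}-2^{-i-1}\mathrm I)^2\big)\preccurlyeq4^{-i-1}\mathrm I.$$

Also $U_rA=\sum_{i<\ell}U_\lambda^{\ell-1-i}(B_i^2)+A_\ell$. Define $S$ by dropping $A_\ell$ and replacing each $B_i$ by its entrywise polynomial approximation, which is symmetric. Then $S\succcurlyeq0$, and the $L^2$ error in each entry is at most $3N\ell\,16^{-\ell}+4^{-\ell}\le2^{-\ell}$. □

### 3.3 Making a polynomial multi-affine

From here to the end of §4, $C$ is a sufficiently large absolute constant. The integers $k,R$ and the number $\varepsilon$ satisfy

$$k^C\le R\le2^k,\qquad 1/k\le\varepsilon\le1/4, \tag{9}$$

with $k$ larger than an absolute constant. We put $\delta=2^{-10k}$, $\eta=k^{-6}$ and $\tau=\varepsilon/(2k)$.

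If $F$ has degree at most $k$ and $\phi(\xi)=D_{\varepsilon,\xi}F(0)$, then hypercontractivity, Hölder's inequality and (7) give

$$[F]_\tau=\|U_{1/\sqrt{2k}}\,\phi\|_2\le\|\phi\|_{1+1/(2k)}\le3\,\mathbb E\,|D_{\varepsilon,\xi}F(0)|. \tag{10}$$

Let $W=(w_1,\dots,w_R)$ be an array of vectors in $\mathbb R^m$, and let $w=R^{-1/2}\sum_jw_j$. Define

$$M_{s,W}F:=\sum_{d\le k}\frac{(Rs)^{d/2}}{d!}\ \operatorname*{avg}_{j_1,\dots,j_d}\ \partial_{w_{j_1}}\cdots\partial_{w_{j_d}}F ,$$

where the average is over *distinct* indices. This is the classical polar form of $F$, and it is affine in each block $w_j$. Write $(R)_d=R(R-1)\cdots(R-d+1)$. If the blocks are independent and centered, with identity covariance, orthogonality of the terms gives

$$\mathbb E\,(M_{s,W}F(0))^2=\sum_d\frac{R^d}{(R)_d}\frac{s^d}{d!}|\nabla^dF(0)|^2\le2[F]_s^2 . \tag{11}$$

The next lemma says that $M_{s,W}F$ and $D_{s,w}F$ are close. The error is small relative to their size *at the point $W$*, which may be far below their average size.

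**Lemma 3.2** *Let $F$ have degree at most $k$, let $0<s\le1-\varepsilon$, and let the array $W$ be $R$-wise Gaussian. Put $G=D_{s,w}F$ and $H=M_{s,W}F$. Then*

$$\mathbb E\Big([H-G]_\tau-\eta\min\{[G]_\tau,[H]_\tau\}\Big)^+\le\delta\,[F]_{s+\varepsilon}.$$

Proof. [Gaussian arrays] Suppose first that $W$ is fully Gaussian, and allow any $s\le1$. The vectors $u_j=\sqrt{Rs}\,w_j-\sqrt s\,w$ are jointly independent of $w$, and

$$\operatorname{Cov}(u_j,u_{j'})=s(R\,\mathbf 1_{j=j'}-1)\,\mathrm I .$$

We compute with symbols of differential operators, in a variable $a\in\mathbb R^m$, modulo terms of degree above $k$. By the binomial formula, the symbol of $M_{s,W}$ is

$$\exp(\sqrt s\,a^\top w)\sum_d\frac1{d!}\operatorname{avg}\prod_{i\le d}a^\top u_{j_i}.$$

Any two factors in such a product have covariance $-s|a|^2$. Wick's formula therefore turns the sum into $\exp(-s|a|^2/2)\sum_dV_d(a)/d!$, where $V_d(a)$ is the average of the corresponding Wick products. Consequently

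$$H-G=\sum_{d=1}^kV_d(\nabla)G/d! .$$

The covariance formula for Wick products gives $\mathbb E\,V_d(a)V_d(a')=d!\,s^d\mu_d\,(a^\top a')^d$. Here, averaging over two tuples of distinct indices,

$$\mu_d=\operatorname*{avg}_{j,j'}\prod_{i\le d}(R\,\mathbf 1_{j_i=j'_i}-1)=\sum_{i=0}^d(-1)^{d-i}\binom di\frac{R^i}{(R)_i}.$$

Expand $R^i/(R)_i=\prod_{l<i}(1-l/R)^{-1}=\sum_j\pi_j(i)R^{-j}$. The recurrence $\pi_j(i+1)-\pi_j(i)=i\,\pi_{j-1}(i+1)$ shows that $\pi_j$ is a polynomial of degree at most $2j$. Also $0\le\pi_j(i)\le(k^2/2)^j$ for $i\le k$. The $d$-th finite difference kills the terms with $2j<d$, so $\mu_d\le(4k/\sqrt R)^d$.

Conditionally on $w$, we obtain

$$\mathbb E\,[V_d(\nabla)G/d!]_\tau^2=\frac{s^d\mu_d}{d!}\sum_j\frac{\tau^j}{j!}|\nabla^{j+d}G(0)|^2\le\Big(\frac{4k^2}{\tau\sqrt R}\Big)^d[G]_\tau^2 .$$

Apply (7) to each term with $q=100k$, and sum over $d$. For $C$ large,

$$\big(\mathbb E\big([H-G]_\tau^q\mid w\big)\big)^{1/q}\le\tfrac\eta8\,[G]_\tau . \tag{12}$$

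[Bounded independence] Normalize $[F]_{s+\varepsilon}=1$. Put $s'=s+\tau/k$ and $r=\sqrt{s/s'}$. Let $G',H'$ be defined as $G,H$, with $s'$ in place of $s$. Consider

$$p(W):=(\eta/4)^2[G']_\tau^2-[H'-G']_\tau^2 ,$$

a polynomial of degree at most $2k$. Under the Gaussian law, (7), (8) and (12) give $\|p\|_4\le2\cdot7^k$ and $\mathbb P(p<0)\le2^{-100k}$. With $\Lambda=2^{30k}$, it follows that

$$\|p-\min\{p^+,\Lambda\}\|_2\le2^{-25k}\|p\|_4+\|p\|_4^2/\Lambda\le\delta^2/8 .$$

Apply Lemma 3.1 to the scalar function $\min\{p^+,\Lambda\}/\Lambda$, with $\ell=4k^3$, and multiply by $\Lambda$. We get a polynomial $S\ge0$ such that $\Theta:=|U_rp-S|$ satisfies $\|\Theta\|_2\le\delta^2/4$. The polynomial $\Theta^2$ has degree at most $R$, so this bound also holds for an $R$-wise Gaussian array.

Now $U_rG'=G$ and $U_rH'=H$, where $U_r$ acts on the variable $W$. By (8),

$$U_r\big([G']_\tau^2\big)=[G]_{\tau+\tau/k}^2\le3[G]_\tau^2 .$$

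Jensen's inequality and $U_rp\ge-\Theta$ give, at every $W$,

$$[H-G]_\tau\le\tfrac\eta2[G]_\tau+\sqrt\Theta .$$

Since $[G]_\tau\le[H]_\tau+[H-G]_\tau$, we also have $[H-G]_\tau\le\eta[H]_\tau+2\sqrt\Theta$. Finally $\mathbb E\,2\sqrt\Theta\le\delta$. □

## 4 Lagrangian bounds for pseudo-random costs

In §§4.1–4.3, $g$ is submodular on a set $E$, with $|E|\le2^k$, $0\le g\le2^k$ and $g(\emptyset)=g(E)=0$. Its function $h$ is sublinear, and (2) gives

$$0\le h(c)\le2^k\big(\max_ec_e-\min_ec_e\big)\le2^{k+1}|c|. \tag{13}$$

### 4.1 Two consequences of submodularity

The first is a known form of the Slepian–Sudakov–Fernique inequality; compare [12].

**Lemma 4.1** *Let $G,G'$ be centered Gaussian vectors in $\mathbb R^E$ with $\operatorname{Var}(G_e-G_{e'})\le\operatorname{Var}(G'_e-G'_{e'})$ for all $e,e'$. Then $\mathbb Eh(c+G)\le\mathbb Eh(c+G')$ for every $c$.*

Proof. By (2), $h$ is submodular on the lattice $\mathbb R^E$ and is unchanged by adding a constant vector. Mollification preserves both properties, so we may assume $h$ smooth. Its Hessian then has nonpositive off-diagonal entries and zero row sums. Take $G,G'$ independent. Gaussian integration by parts shows that the derivative of $t\mapsto\mathbb Eh(c+\sqrt{1-t}\,G+\sqrt t\,G')$ is

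$$\tfrac12\sum_{\{e,e'\}}\mathbb E(-\partial_e\partial_{e'}h)\,\big(\operatorname{Var}(G'_e-G'_{e'})-\operatorname{Var}(G_e-G_{e'})\big)\ge0.\qquad\square$$

The second says that an average of multipliers can absorb a small perturbation. It is close in spirit to Razborov's bound on submodular complexity measures [20].

**Lemma 4.2** *Let $c$ be a random vector in $\mathbb R^E$ whose coordinates are polynomials of degree at most $k$ in a standard Gaussian vector. Let $v\in\mathbb R^E$ and $\Theta\ge0$ satisfy*

$$|v_e-v_{e'}|\le k^{-5}\,\mathbb E|c_e-c_{e'}|+\Theta\quad\text{for all }e,e'.$$

*Then $h(\mathbb Ec+v)\le(1+\varepsilon)\,\mathbb Eh(c)+2^k\Theta+\delta\,\mathbb E|c|$.*

Proof. Put $d(e,e')=\mathbb E|c_e-c_{e'}|$. Replacing $v_e$ by $\min_{e'}(v_{e'}+k^{-5}d(e,e'))$ lowers each coordinate by at most $\Theta$. By (13), it therefore suffices to treat $\Theta=0$.

[Sampling] Take independent copies $c^i$ of $c$, for $1\le i\le16^k$. Choose weights $\alpha_i$ proportional to $1/i$ with sum 1, so that $\alpha_i\ge1/(3ki)$. Put $\bar c=\sum_i\alpha_ic^i$.

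Fix a pair with $d=d(e,e')>0$, and let $\phi=|c_e-c_{e'}|$. By (7), $\mathbb E(\phi-9^kd)^+\le\mathbb E\phi^2/(4\cdot9^kd)\le d/4$. Hence

$$\sum_{i\le16^k}\mathbb P\Big(\phi\ge\frac{i\,d}{30k}\Big)\ge\frac{30k}{d}\,\mathbb E\min\{\phi,9^kd\}-1\ge20k .$$

Thus, except with probability $4^k\exp(-20k)\le\delta^2$, the sample satisfies

$$\max_i\alpha_i|c^i_e-c^i_{e'}|\ge d(e,e')/(90k^2)\quad\text{for all }e,e'. \tag{14}$$

[Comparison] Fix a sample satisfying (14), and let $\gamma,\gamma_i$ be independent standard Gaussian numbers. Lemma 4.1 applies to $G=3\gamma v/\varepsilon$ and $G'=k^{-1}\sum_i\gamma_i\alpha_ic^i$, because $3k^{-4}\le1/(90k^3)$. Using sublinearity and $\mathbb E(1+\gamma_i/k)^-\le\exp(-k^2/2)$, we get

$$\mathbb E_\gamma h(\bar c+3\gamma v/\varepsilon)\le\mathbb E\,h\Big(\sum_i\alpha_i(1+\gamma_i/k)c^i\Big)\le\sum_i\alpha_i\Big(h(c^i)+2^{k+2}\exp(-k^2/2)\,|c^i|\Big).$$

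The function $\psi(t)=h(\bar c+3tv/\varepsilon)$ is convex and nonnegative. Conditioning on $\gamma>0$ gives $\psi(\sqrt{2/\pi})\le2\,\mathbb E\psi(\gamma)$. By convexity,

$$h(\bar c+v)=\psi(\varepsilon/3)\le h(\bar c)+\varepsilon\,\mathbb E\psi(\gamma).$$

[Averaging] If (14) fails, use instead $h(\bar c+v)\le h(\bar c)+2^{k+1}\mathbb E|c|$. Now average over the sample. The result follows from $h(\mathbb Ec+v)\le\mathbb Eh(\bar c+v)$ and $\mathbb Eh(\bar c)\le\mathbb Eh(c)$. □

### 4.2 The pseudo-random vector

Take independent $R$-wise Gaussian vectors $Z_{ji}\in\mathbb R^m$, for $1\le i,j\le R$. Independently, take independent uniform points $\theta_1,\dots,\theta_R$ on the unit sphere of $\mathbb R^R$. Define

$$\tilde w_j:=\sum_i\theta_{ji}Z_{ji},\qquad\tilde W:=(\tilde w_1,\dots,\tilde w_R),\qquad\tilde w:=R^{-1/2}\sum_j\tilde w_j . \tag{15}$$

The blocks $\tilde w_j$ are independent. Conditioning on the $\theta_j$ shows that $\tilde W$ and $\tilde w$ are $R$-wise Gaussian.

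Sums of independent $R$-wise Gaussian vectors were used by Kane [13], and by Kelley and Meka [14], to fool polynomial threshold functions. In (15), each block also ranges over a random subspace. Such a subspace nearly preserves all the variances that occur in Lemma 4.1.

**Lemma 4.3** *For every $c\in\mathbb R^E$ and every matrix $L\in\mathbb R^{E\times m}$,*

$$\mathbb Eh\big(c+(1-\varepsilon)L\tilde w_j\big)\le\mathbb Eh(c+Lw)+2^{-7k}|L| .$$

Proof. Let $Z$ be the matrix with columns $Z_{j1},\dots,Z_{jR}$, and let $a$ be a nonzero difference of two rows of $L$. The first $20k$ moments of $|Z^\top a|^2/|a|^2$ are those of a $\chi^2$ variable with $R$ degrees of freedom. By (7) and Markov's inequality,

$$\mathbb P\big(|Z^\top a|^2>(1+\varepsilon)R|a|^2\big)\le\big(20k\sqrt{2/R}\,/\varepsilon\big)^{20k}\le2^{-20k}.$$

Except with probability $2^{-18k}$, none of these events occurs. For such a $Z$, and a standard Gaussian $\gamma\in\mathbb R^R$, Lemma 4.1 gives

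$$\mathbb E_\gamma h\big(c+LZ\gamma/\sqrt{(1+\varepsilon)R}\big)\le\mathbb Eh(c+Lw).$$

Write $\gamma=|\gamma|\theta_j$. By Jensen's inequality, we may replace $|\gamma|$ by its mean, which is at least $\sqrt{R-1}$. The resulting coefficient of $LZ\theta_j$ is at least $1-\varepsilon$. Since $\theta_j$ is centered, lowering this coefficient to $1-\varepsilon$ cannot increase the expectation.

On the exceptional event, bound the integrand by $h(c)+2^{k+1}|L\tilde w_j|$. Conclude with $h(c)\le\mathbb Eh(c+Lw)$ and the Cauchy–Schwarz inequality. □

### 4.3 Polynomial multipliers

**Proposition 4.4** *Let $c:\mathbb R^m\to\mathbb R^E$ be a polynomial map of degree at most $k$, with $\|c_e\|_2\le1$ for all $e$. Put $\rho=(1-\varepsilon)\sqrt{1-2\varepsilon}$. Then*

$$\mathbb Eh\big(U_\rho c(\tilde w)\big)\le(1+\varepsilon)^2\,\mathbb Eh(c(w))+2^{-k}.$$

Proof. Let $G,H$ be polynomial maps into $\mathbb R^E$ of degree at most $k$. Write $G_{ee'}=G_e-G_{e'}$, and similarly for $H$. Put

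$$\Theta(G,H):=\sum_{e,e'}\big([H_{ee'}-G_{ee'}]_\tau-\eta[G_{ee'}]_\tau\big)^+ .$$

Apply Lemma 4.2 to the random vector $D_{\varepsilon,\xi'}G(0)$, whose mean is $G(0)$, and to $v=H(0)-G(0)$. Its hypothesis holds by (10). We obtain

$$h(H(0))\le(1+\varepsilon)\,\mathbb E_{\xi'}h\big(D_{\varepsilon,\xi'}G(0)\big)+2^k\Theta(G,H)+\delta\,\mathbb E_{\xi'}|D_{\varepsilon,\xi'}G(0)|. \tag{16}$$

We use this twice. Put $s=1-2\varepsilon$, $f=\exp(\Delta/2)c$ and $F=D_{\varepsilon,\xi}f$. By (8), $\mathbb E[F_e]_{1-\varepsilon}^2=[f_e]_1^2\le1$.

[To the multi-affine form] Let $W$ be fully Gaussian. Use (16) with $G=D_{s,w}F$ and $H=M_{s,W}F$, and average over $W$ and $\xi$. Since $s+2\varepsilon=1$, the vector $D_{\varepsilon,\xi'}G(0)$ has the law of $c(w)$. Lemma 3.2 gives $\mathbb E\Theta\le2\cdot4^k\delta$. Hence

$$\mathbb Eh\big(M_{s,W}F(0)\big)\le(1+\varepsilon)\,\mathbb Eh(c(w))+2^{-5k}. \tag{17}$$

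[Replacing the blocks] Replace $w_j$ by $(1-\varepsilon)\tilde w_j$, for $j=1,\dots,R$ in turn. Given $\xi$ and the other blocks, $M_{s,W}F(0)$ is affine in block $j$. So Lemma 4.3 applies, with a matrix $L$ independent of that block.

By (11), $\mathbb E|L|^2\le2|E|$; scaling earlier blocks by $1-\varepsilon$ only shrinks the orthogonal terms. There are $R\le2^k$ steps, and $M_{s,(1-\varepsilon)\tilde W}=M_{\rho^2,\tilde W}$. Therefore

$$\mathbb Eh\big(M_{\rho^2,\tilde W}F(0)\big)\le\mathbb Eh\big(M_{s,W}F(0)\big)+2^{-5k}. \tag{18}$$

[Back to the polynomial] Use (16) with $G=M_{\rho^2,\tilde W}f$ and $H=D_{\rho^2,\tilde w}f$. Then $H(0)=U_\rho c(\tilde w)$. Since the operators commute, $D_{\varepsilon,\xi'}G(0)$ has the law of $M_{\rho^2,\tilde W}F(0)$. Lemma 3.2 and (11) bound the two error terms as before, giving

$$\mathbb Eh\big(U_\rho c(\tilde w)\big)\le(1+\varepsilon)\,\mathbb Eh\big(M_{\rho^2,\tilde W}F(0)\big)+2^{-5k}. \tag{19}$$

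Combine (17), (18) and (19). □

The last step is needed because the same operator must act on all terms of (4), and the multi-affine form of the matrix multiplier need not be positive semidefinite.

### 4.4 The comparison theorem

Let $\sigma$ be uniform on $\{\pm1\}^m$. The sign of a vector is taken coordinatewise, with $\operatorname{sign}0=1$.

**Theorem 4.5** *There is an absolute constant $\kappa_0>0$ with the following property. Fix $0<\varepsilon\le1/4$, put $r=(1-\varepsilon)^2(1-2\varepsilon)$, and let $R$ be large enough in terms of $\varepsilon$. Let $Q$ be a mixed relaxation of $\mathcal X$ of size at most $\exp(R^{\kappa_0})$. Let $b:\{\pm1\}^m\to\mathbb R^n$ be a polynomial map of degree at most $R/2$, with $\sum_i|b_i(\sigma)|\le1$ for all $\sigma$. With $\tilde w$ as in (15), put*

$$\tilde b:=\mathbb E_\xi\,b\big(\operatorname{sign}(r\tilde w+\sqrt{1-r^2}\,\xi)\big).$$

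*Then*

$$\mathbb E\operatorname{opt}(\tilde b)\le\mathbb E\operatorname{val}_Q(b(\sigma))+7\varepsilon .$$

Proof. Take $k=\lfloor R^{1/C}\rfloor$ and $\kappa_0=1/(2C)$, so that (9) holds. Apply Proposition 2.5 to the range of $b$. Then $\log N'=O(\sqrt k/\varepsilon)$. Below, $o(1)$ refers to $R\to\infty$ and is uniform in $m,Q,b$.

Regard $b$ and its multipliers $\beta,c,A$ as functions of a Gaussian vector $w$, through $\sigma=\operatorname{sign}w$. Let $\Pi$ be the projection onto Hermite degrees at most $k$, and put $\mathcal T=\Pi U_r$. For each fixed $x$, apply $\mathcal T$ to (4). Evaluate the resulting polynomial identity at $\tilde w$, and maximize over $x$:

$$\operatorname{opt}\big(\mathcal Tb(\tilde w)\big)\le\mathcal T\beta(\tilde w)+h\big(\mathcal Tc(\tilde w)\big)+\max_x\big\langle-\mathcal TA(\tilde w),X_x\big\rangle . \tag{20}$$

We estimate the expectation of each term.

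– Each coordinate of $\mathcal Tb-U_rb$ is a sum of functions of at most $R/2$ variables. Its second moment at $\tilde w$ is therefore the Gaussian one, at most $r^{2k}$. Since $\tilde b=U_rb(\tilde w)$, the left side of (20) has expectation $\mathbb E\operatorname{opt}(\tilde b)+o(1)$.

– Since $\mathcal T\beta$ has degree at most $k$, we have $\mathbb E\,\mathcal T\beta(\tilde w)=\mathbb E\beta(w)$.

– We have $r=\rho^2$, so $\mathcal Tc=U_\rho c'$ with $c'=\Pi U_\rho c$. Each coordinate of $c'-U_\rho c$ has $L^2$ norm at most $\rho^k$. Since $g$ and $|E|$ are at most $N'$, Jensen's inequality gives $\mathbb Eh(c'(w))\le\mathbb Eh(c(w))+o(1)$. By Proposition 4.4 and $h(c)\le2$,
$$\mathbb Eh\big(\mathcal Tc(\tilde w)\big)\le\mathbb Eh(c(w))+\tfrac92\varepsilon+o(1).$$

– Take $S$ from Lemma 3.1, with $\ell=k$. The polynomial $|\mathcal TA-S|^2$ has degree at most $R$, so $\mathbb E|\mathcal TA(\tilde w)-S(\tilde w)|\le N'(r^k+2^{-k})$. Since $\langle S,X_x\rangle\ge0$ and $|X_x|\le2N'^2$, the last term of (20) has expectation at most $o(1)$.

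Add these estimates and use (5). □

## 5 Application to 0–1 programming

The vector $\tilde w$ can be described, up to a small error, with very few bits. We now use this to build problems whose optimum is large for pseudo-random costs and small for random ones.

### 5.1 A program on which all small relaxations fail

Let $m$ be a large power of 2, and let $R=\lfloor m^{1/7}\rfloor$. Write $\operatorname{dist}$ for the Hamming distance divided by the length.

**Lemma 5.1** *One can choose the $Z_{ji}$ in (15), and a set $\mathcal C\subset\{\pm1\}^m$, such that $\mathbb E\operatorname{dist}(\operatorname{sign}\tilde w,\mathcal C)=o(1)$. The set $\mathcal C$ is the image of a Boolean circuit of size $m^{O(1)}$ with at most $\sqrt m$ inputs.*

Proof. Index the coordinates by the field $\mathbb F_m$, identified with $\{0,\dots,m-1\}$. Let $\Phi$ be the Gaussian distribution function. Take each $Z_{ji}$ to be an independent copy of

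$$Z(a)=\Phi^{-1}\big((p(a)+u_a)/m\big),$$

where $p$ is a uniform polynomial over $\mathbb F_m$ of degree below $R$, and the $u_a$ are independent and uniform on $[0,1]$. By interpolation, $Z$ is $R$-wise Gaussian.

Replace each $u_a$ by $1/2$, then round the values of $Z$ and the $\theta_{ji}$ to multiples of $1/m$. Each $Z(a)$ changes by $O(\sqrt{\log m}/m)$ in mean. Each coordinate of $\tilde w$ thus changes by $O(R^2\sqrt{\log m}/m)=o(1)$ in mean. Being standard Gaussian, it keeps its sign with probability $1-o(1)$.

Let $\mathcal C$ consist of the signs of the rounded vectors, over all choices of the polynomials and of the rounded coefficients in $[-1,1]$. These data take $O(R^3\log m)\le\sqrt m$ bits. A circuit of polynomial size, containing the table of rounded quantiles, computes the signs. □

Put $\kappa_1=\kappa_0/8$.

**Corollary 5.2** *Let $a,K,q$ be constants. Let $b:\{\pm1\}^m\to\mathbb R^n$ have degree at most $q$, with $\sum_i|b_i(\sigma)|\le K$. Suppose that each $z\in\mathcal C$ has a solution $x_z\in\mathcal X$ such that*

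$$b(\sigma)^\top x_z\ge a-K\operatorname{dist}(z,\sigma)\quad\text{for all }\sigma. \tag{21}$$

*Then every mixed relaxation $Q$ of size at most $\exp(m^{\kappa_1})$ satisfies $\mathbb E\operatorname{val}_Q(b(\sigma))\ge a-o(1)$ as $m\to\infty$.*

Proof. Apply Theorem 4.5 to $b/K$. Bound the optimum from below using $x_z$, where $z\in\mathcal C$ is nearest to $\operatorname{sign}\tilde w$. The noise changes each sign with probability $\arccos(r)/\pi$. Hence

$$\mathbb E\operatorname{val}_Q(b(\sigma))\ge a-K\big(\arccos(r)/\pi+7\varepsilon\big)-o(1).$$

Here $\varepsilon$ is arbitrarily small, and $r\to1$ as $\varepsilon\to0$. □

**Theorem 5.3** *For $\mathcal X=\mathcal C$ and uniform costs $\sigma\in\{\pm1\}^m$, we have $\mathbb E\operatorname{opt}(\sigma)\le2m^{3/4}$. On the other hand, every mixed relaxation of size at most $\exp(m^{\kappa_1})$ satisfies*

$$\mathbb E\operatorname{val}_Q(\sigma)\ge(1-o(1))\,m .$$

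Proof. The first bound is the standard estimate $\sqrt{2m\ln|\mathcal C|}$ for a maximum of sums of random signs. For the second, apply Corollary 5.2 with $b(\sigma)=\sigma/m$, $x_z=z$, $a=1$ and $K=2$. □

Each gate of a circuit can be written as a linear equation with a 0–1 slack variable. So $\mathcal C$ is an affine image of a set $\{x\in\{0,1\}^p:Ax=a\}$ with $p=m^{O(1)}$, the form studied in [17, §5]. Dropping all its equations gives the bound $m$.

### 5.2 Examples: max-3-lin, max-3-sat, max-cut and max-stable

In this subsection, $n$ is the number of variables or nodes. The set $\mathcal X$, whose dimension is polynomial in $n$, is as follows.

– For max-3-lin and max-3-sat, each assignment gives the vector of truth values of all parity equations, respectively all clauses, on three distinct variables.

– For max-cut, $\mathcal X$ consists of the incidence vectors of the cuts of the complete graph.

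– For max-stable, it consists of the incidence vectors of the stable sets of a given graph.

A relaxation has *ratio* $\alpha$ if $\operatorname{val}_Q(b)\le\alpha\operatorname{opt}(b)$ for all $b\ge0$.

**Theorem 5.4** *Fix $\alpha\ge1$ and one of the following problems:*

*(i) max-3-lin, with $\alpha<2$;*

*(ii) max-3-sat, with $\alpha<8/7$;*

*(iii) max-cut, with $\alpha<17/16$;*

*(iv) max-stable, with arbitrary $\alpha$, on a suitable graph depending on $\alpha$ and $n$.*

*There is $\kappa>0$ such that, for all large $n$, every mixed relaxation with ratio $\alpha$ has size at least $\exp(n^\kappa)$.*

The thresholds in (i) and (ii) are optimal. A random assignment shows that the unit cube has ratio 2, respectively 8/7.

The proof uses four known results. Recall that a *projection game* is a bipartite graph with a probability weight on its edges and a finite set of labels at each vertex. Each edge carries a map from its left labels to its right labels. The value of the game is the largest weight of edges whose maps are respected by a labeling.

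**(F1)** Proofs of proximity [2], [5]. There is $\gamma_0>0$ such that every Boolean circuit has a 3-CNF formula of polynomial size, in its inputs and auxiliary variables, with two properties. Every accepted input extends to a satisfying assignment. Every assignment whose input part is at distance at least $1/16$ from all accepted inputs violates at least a fraction $\gamma_0$ of the clauses.

**(F2)** Parallel repetition [19]. If a game has at most 7 labels per vertex and value at most $1-\gamma$, then its $q$-fold product has value at most $(1-\gamma')^q$. Here $\gamma'>0$ depends only on $\gamma>0$.

**(F3)** Håstad's test [10]. For each $\varepsilon_1>0$, there are $\varepsilon_2\in(0,\varepsilon_1]$ and a construction as follows. Each vertex of a projection game receives Boolean variables, and each of its labels determines an assignment to them. Each edge receives a distribution on parity equations in three distinct variables of its endpoints. These data do not depend on the edge weights, and their size is bounded in terms of $\varepsilon_1$ and the number of labels. Labels respecting an edge satisfy a fraction at least $1-\varepsilon_1$ of its equations. If the game has value at most $\varepsilon_2$, the weighted system has optimum at most $1/2+\varepsilon_1$.

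**(F4)** Cut gadgets [24]. A parity equation in three variables with right-hand side $j\in\{0,1\}$ has a gadget: a nonnegatively weighted graph of constant size on its variables, a common reference node, and private nodes. Given an assignment, the best placement of the private nodes cuts weight $8+j$ if the equation holds, and at most $7+j$ otherwise.

Proof of Theorem 5.4. As in [3], we must make sure that the solutions we construct do not depend on the costs.

[A formula] Apply (F1) to the circuit that accepts a pair $(z,\text{seed})$ when the circuit of Lemma 5.1 maps the seed to $z$. For $\sigma\in\{\pm1\}^m$, spread weight $1/2$ uniformly over the resulting clauses. Give weight $1/(2m)$ to each unit clause $z_i=\sigma_i$, and keep the opposite unit clauses with weight 0. The list of clauses is then fixed, and the weights are affine in $\sigma$.

Call $\sigma$ *far* if $\operatorname{dist}(\sigma,\mathcal C)\ge1/4$. This holds except with probability $2^{\sqrt m}\exp(-m/8)=o(1)$. If $\sigma$ is far, any $z$ is at distance at least $1/8$ from $\sigma$ or from $\mathcal C$. So every assignment violates weight at least $\min\{1/16,\gamma_0/2\}$. By contrast, each $z\in\mathcal C$ extends to an assignment, independent of $\sigma$, that violates weight $\operatorname{dist}(z,\sigma)/2$.

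[A game] Form the clause–variable game: choose a clause by its weight, then one of its variables uniformly. The labels of a clause are its satisfying assignments. For far $\sigma$, the value is bounded away from 1. By (F2), there is a constant $q$ such that the $q$-fold product has value at most $\varepsilon_2$ for every far $\sigma$.

The graph, labels and maps of this product do not depend on $\sigma$, and its edge weights have degree at most $q$ in $\sigma$. Each $z\in\mathcal C$ gives a labeling independent of $\sigma$: use the above assignment, and give every unit clause its only label. The edges it violates have weight at most $q\operatorname{dist}(z,\sigma)$.

[The four problems] For max-3-lin, apply (F3). For max-3-sat, replace each equation by the four clauses expressing it, each with a quarter of its weight.

For max-cut, take the system and a copy in new, complemented variables, each with half the weight. Exactly half of the weight then has right-hand side 0. Attach a gadget (F4) to every equation that can occur. Given an assignment, place the private nodes of all gadgets optimally, whatever their weights.

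For max-stable, use the conflict graph of [6]. It has one node for each edge of the game and each pair of labels respecting that edge, weighted by the edge. Two nodes are adjacent if they give different labels to a common vertex. The optimum is the value of the game.

In each case we obtain a fixed problem of size $m^{O(1)}$. Its costs $b(\sigma)\ge0$ have degree at most $q$ and bounded total weight. Condition (21) holds with some constant $K$ and the value $a$ below, while $\operatorname{opt}(b(\sigma))\le a'$ for far $\sigma$.

| problem | $a$ | $a'$ |
|---|---|---|
| max-3-lin | $1-\varepsilon_1$ | $1/2+\varepsilon_1$ |
| max-3-sat | $1-\varepsilon_1/4$ | $7/8+\varepsilon_1/4$ |
| max-cut | $17/2-9\varepsilon_1$ | $8+\varepsilon_1$ |
| max-stable | $1$ | $\varepsilon_1$ |

Choose $\varepsilon_1$ so that $a>\alpha a'$. A relaxation with ratio $\alpha$ satisfies $\mathbb E\operatorname{val}_Q(b(\sigma))\le\alpha a'+o(1)$. By Corollary 5.2, its size exceeds $\exp(m^{\kappa_1})$ for large $m$.

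Given $n$, take the largest $m$ for which the construction uses at most $n$ variables or nodes, and pad with unused ones. Then $m=n^{\Omega(1)}$, which finishes the proof. □

## 6 Conclusions

Classical Lagrangian relaxation can outperform SDP relaxation, as observed in [17]. With matching subproblems, the advantage is at most an arbitrarily small fixed fraction of the range of the objective, once a polynomially larger SDP is allowed (Remark 2.3). With matroid subproblems, it can be substantial on particular problems. Yet no combination of these techniques, of size below $\exp(n^\kappa)$ and independent of the costs, improves by a fixed amount on the trivial ratio for max-3-lin or max-3-sat. Here $\kappa>0$ depends on the amount.

Three questions remain. Our exponent $\kappa$ is small, whereas [18] obtains $\exp(\Omega(n))$ for pure SDP relaxations of these two problems. For max-cut, we do not reach the Goemans–Williamson ratio. Finally, our model does not include subproblems that minimize a general submodular function, that is, constraints of the form $t\ge h(c)$ on the primal variables. Their multipliers lie in the base polytope itself, and Lemma 4.1 does not control them.
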